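# Safe Use of Cost Assumptions under Arbitrary Action Policies: Limits and a Spreading Algorithm

Claude

*Autonomous unpublished manuscript*

Prior knowledge about action values should speed up learning when it is right, do no harm when it is wrong, and work whichever actions the agent takes. This article studies how far these demands can be met in finite discounted Markov decision processes. The knowledge is a list of convex assumptions on relative action values, and nothing is assumed about the transitions. The range of the action values and the cost noise are normalised to one, and error is measured on differences of optimal costs.

For experiments fixed in advance, we characterise all combinations of worst-case accuracies that a learner can attain, up to a logarithmic factor in the sample size. They are attained by a spreading algorithm that is a contraction. Under an arbitrary action policy they are attained at all times, with an extra factor of the dimension of the assumptions, and this factor is sometimes necessary. It disappears for nested assumptions that bound differences of action values. One algorithm is then within a logarithmic factor of any learner that is told which assumption is true and has the same experiments planned in advance.

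## 1 Introduction

In reinforcement learning (RL), an agent tries state-action pairs $z_t$ of an unknown Markov decision process, and each time observes a cost $c_t$ and a successor state $y_t$. Q-learning [20] estimates the optimal action values $Q^*$ by changing one table entry per experience. Since experience is expensive, Ribeiro and Hemerly [14] let it change many entries:

$$\Delta Q(z)=\alpha_t\sigma_t(z)\big[c_t+\gamma\min_aQ(y_t,a)+K(z)-Q(z)\big].\tag{1}$$

The spreading function $\sigma_t$ and the offset $K$ carry the designer's beliefs about relative values. The convergence argument in [14] requires spreading to die out as fast as the learning rate $\alpha_t$. Wrong beliefs are therefore harmless because all beliefs are eventually dropped. The benefit of right beliefs was observed on a robot, but no rate was proved.

Three demands lie behind that work. The first is *efficiency*: a true assumption should be fully exploited. The second is *safety*: a false one should cost nothing. The third is *policy independence*: the guarantees should survive when the actions depend on what has been learned. Meeting them together is difficult, because each estimate feeds into later targets, and an accurate regression method can amplify its own errors.

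In what follows, we give a limit that every learner must obey (Theorem 1). A form of (1) that operates on differences of costs meets this limit, up to logarithms, for planned experiments (Theorem 2). We then treat arbitrary policies (Theorem 3). For nested bounds on differences of action values, all three demands can be met at a logarithmic price (Corollary 1). For general convex assumptions they cannot, even when the assumption only says that many differences share one unknown value (Theorem 4).

Optimality is always meant in the worst case over transitions, for the experiments actually made. We do not address how the agent should explore.

## 2 Generalising the Spreading Mechanism

### 2.1 Cost Assumptions

Let $\mathcal X$ be a finite set of states, each with its own finite set of actions. Let $\mathcal Z$ be the set of state-action pairs, $Z=|\mathcal Z|$, and $0<\gamma<1$. For $f:\mathcal Z\to\mathbb R$ write

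$$V_f(x)=\min_af(x,a),\qquad D_f(x,x')=V_f(x)-V_f(x'),\qquad \operatorname{sp}f=\max f-\min f.$$

A *process* assigns to each pair a joint law for $(c,y)$ with $\mathbb E e^{\theta(c-\mathbb Ec)}\le e^{\theta^2/2}$ for all $\theta$. Its action values are the unique solution of $Q^*(z)=\mathbb E[c+\gamma V_{Q^*}(y)\mid z]$. The *error* of a table $D$ is $\|D-D_{Q^*}\|_\infty$.

An *action policy* is any rule that selects $z_t$ from past observations and private randomness. This includes following a single trajectory under the current estimates. The experiments are *planned* if $z_1,\dots,z_n$ is a deterministic list.

A *cost assumption* is a nonempty closed convex set $\mathcal F\subset\{f:\operatorname{sp}f\le1\}$ that is invariant under adding constants. Its *dimension* is its affine dimension minus one. It is a *difference assumption* if it has the form

$$\mathcal F=\{f:\ f(z)-f(z')\le b(z,z')\ \text{ for all }z,z'\}.\tag{2}$$

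Lipschitz conditions, monotonicity, state aggregation, and derivative estimates with error bars all have this form. So does the *trivial assumption* $\operatorname{sp}f\le1$.

The learner is given a list $\mathcal F_1,\dots,\mathcal F_M$ of cost assumptions, of dimensions $p_1,\dots,p_M$, any of which may be false. A finite class of candidate functions, taken up to constants, is a list with all $p_k=0$.

Fix $z_1,\dots,z_n$. For two candidates $f,g$, put $h=f-g$ and define

$$\rho(f,g)=\|D_f-D_g\|_\infty=\operatorname{sp}(V_f-V_g),$$

$$d(f,g)^2=\min_{\mu\in\mathbb R}\sum_{t=1}^n\Big(|h(z_t)-\mu|-\frac\gamma2\rho(f,g)\Big)_+^2,\tag{3}$$

$$\omega_{kl}(\tau)=\sup\{\rho(f,g):\ f\in\mathcal F_k,\ g\in\mathcal F_l,\ d(f,g)\le\tau\},\tag{4}$$

with $\sup\emptyset=0$. Notice that $\rho\le\operatorname{sp}h\le2$. In (3), a discrepancy counts only where it leaves a band of width $\gamma\rho$. We shall see that the transitions can imitate anything inside the band.

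### 2.2 The Algorithm

For states $x,x'$, a *piece* is a nonempty set of the form

$$\{f\in\mathcal F_k:\ a\text{ minimises }f(x,\cdot),\ a'\text{ minimises }f(x',\cdot)\}.$$

Each piece is convex, and $D_f(x,x')$ is linear on it. The algorithm keeps a number $U(e)$ for each entry $e=(x,x',i,j)$, where $i$ and $j$ are pieces for $(x,x')$. There are at most $M^2Z^4$ entries. The estimate is

$$D(x,x')=\max_i\min_jU(x,x',i,j).\tag{5}$$

Each entry has an offset $K_e$ and a spreading function $\sigma_e(s,t)\ge0$ on pairs of stored experiences. These *weights* are computed from the assumptions and from $z_1,\dots,z_n$ alone. They always satisfy

$$\sum_{s,t}\sigma_e(s,t)\le1/\bar\gamma,\qquad\bar\gamma=\gamma+n^{-1/2}.\tag{6}$$

One sweep replaces every $U(e)$ by

$$K_e+\sum_{s,t}\sigma_e(s,t)\big[c_s-c_t+\gamma D(y_s,y_t)\big].\tag{7}$$

Since (5) is non-expansive, a sweep is a maximum-norm contraction with factor $\gamma/\bar\gamma$. This holds for any data, whether or not an assumption is true. The output $\hat D_n$ is the table (5) at the fixed point.

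The same point is reached by replay, in the manner of (1). At step $r$, draw $(s,t)$ uniformly and apply

$$\Delta U(e)=\tfrac1r\big[n^2\sigma_e(s,t)\big(c_s-c_t+\gamma D(y_s,y_t)\big)+K_e-U(e)\big].$$

Indeed, stochastic approximation of a maximum-norm contraction with these step sizes converges with probability one if the noise is conditionally centred with variance $O(1+\|U\|_\infty^2)$ [18].

### 2.3 Main Results

Throughout, $0<\delta<1$, all accuracies $\epsilon_k$ are nonnegative, and $C$ denotes a sufficiently large absolute constant.

**Theorem 1 (limit).** *Let the experiments be planned. Suppose that, for every $k$ and every process with $Q^*\in\mathcal F_k$, a learner has error at most $\epsilon_k$ with probability at least $3/4$. Then*

$$\epsilon_k+\epsilon_l\ge\omega_{kl}(1)\quad\text{for all }k,l.$$

**Theorem 2 (planned experiments).** *Let the experiments be planned, and suppose that*

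$$\epsilon_k+\epsilon_l\ge\omega_{kl}\big(C\sqrt{\log(2MZ/\delta)}\big)\quad\text{for all }k,l.$$

*Then there are weights such that, for every $k$ and every process with $Q^*\in\mathcal F_k$, the error of $\hat D_n$ is at most $\epsilon_k$ with probability at least $1-\delta$.*

Repeating the experiments $r$ times multiplies $d$ by $\sqrt r$. Hence whatever accuracies any learner attains on a list, spreading attains the same accuracies on $O(\log(2MZ/\delta))$ copies of it.

**Theorem 3 (arbitrary policies).** *Put $\Lambda=\log(2nMZ/\delta)$. At each time $n$, let the accuracies be functions of $z_1,\dots,z_n$ such that every $k,l$ satisfy at least one of the following:*

*(a) $\epsilon_k+\epsilon_l\ge\omega_{kl}\big(C\sqrt{(p_k+p_l+1)\Lambda}\big)$;*

*(b) some difference assumption $\mathcal F_m$ contains $\mathcal F_k\cup\mathcal F_l$, and $\epsilon_k+\epsilon_l\ge\omega_{mm}(C\sqrt\Lambda)$.*

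*Then there are weights with the following property. For every process and every action policy, with probability at least $1-\delta$, the error of $\hat D_n$ is at most $\epsilon_k$ for all $n$ and all $k$ with $Q^*\in\mathcal F_k$.*

Here (4) is evaluated at the pairs actually visited. No mixing or exploration condition is needed. A guarantee valid under all policies is valid for planned lists, so Theorem 1 limits such guarantees as well.

## 3 Proof of Optimality

We first show that tests between pairs of candidates can be assembled into one contraction. It then remains to find the tests.

For $w\in\mathbb R^n$, let $\|w\|$ be the Euclidean norm and $L(w)=\frac12\sum_t|w_t|$. In these expressions and in inner products, a function $f$ on $\mathcal Z$ stands for the vector $(f(z_t))_{t\le n}$. Define the noise

$$\xi_t=c_t+\gamma V_{Q^*}(y_t)-Q^*(z_t).$$

We may assume $\operatorname{sp}Q^*\le1$, since otherwise nothing is claimed. By Hoeffding's lemma and Hölder's inequality, $\xi_t$ is then centred and $\frac32$-sub-Gaussian, given the past and $z_t$.

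### 3.1 Relating Tests and Contractions

Let $N$ be a seminorm on $\mathbb R^n$, which will serve as an allowance for noise. A vector $w\ne0$ *separates* $f$ from $g$ if $\sum_tw_t=0$ and

$$w\cdot(f-g)\ge\bar\gamma\rho(f,g)L(w)+2N(w).\tag{8}$$

**Lemma 1.** *Suppose that every $f\in\mathcal F_k$ and $g\in\mathcal F_l$ with $\rho(f,g)>\epsilon_k+\epsilon_l$ are separated by some vector. Then there are vectors $w_e$ and weights satisfying (6) with the following property. If $Q^*\in\mathcal F_k$ and $|w_e\cdot\xi|\le N(w_e)$ for all $e$, the error of $\hat D_n$ is at most $\epsilon_k$.*

*Proof.* Fix $e=(x,x',i,j)$, where piece $i$ comes from $\mathcal F_k$ and piece $j$ from $\mathcal F_l$. Write $\psi(f)=D_f(x,x')$. On the compact convex set $W=\{w:\sum_tw_t=0,\ \bar\gamma L(w)\le1\}$ consider

$$\Phi(w;f,g)=\psi(f)-\psi(g)-w\cdot(f-g)+2N(w)-(1-\bar\gamma L(w))(\epsilon_k+\epsilon_l).$$

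This function is continuous and convex in $w$, and affine in $(f,g)\in i\times j$.

For each $(f,g)$, some $w\in W$ makes $\Phi\le0$. If $\psi(f)-\psi(g)\le\epsilon_k+\epsilon_l$, take $w=0$. Otherwise $\rho(f,g)>\epsilon_k+\epsilon_l$, and we take a separating vector scaled so that $\bar\gamma L(w)=1$. Then (8) gives $\Phi\le\psi(f)-\psi(g)-\rho(f,g)\le0$.

For a continuous convex-concave function on two convex sets, the first of them compact, minimum and supremum can be exchanged [16]. Hence one vector $w=w_e\in W$ makes $\Phi\le0$ on all of $i\times j$. With $L=L(w)$, and since $\gamma<\bar\gamma$,

$$\psi(f)-w\cdot f+N(w)-(1-\gamma L)\epsilon_k\ \le\ \psi(g)-w\cdot g-N(w)+(1-\gamma L)\epsilon_l\tag{9}$$

for all $f\in i$ and $g\in j$. Choose $K_e$ between the supremum of the left side and the infimum of the right side. Put $\sigma_e(s,t)=(w_s)_+(-w_t)_+/L$, or $\sigma_e=0$ if $w=0$. The total mass of $\sigma_e$ is $L$, so (6) holds. Also, $\sum_{s,t}\sigma_e(s,t)(u_s-u_t)=w\cdot u$ for every $u$.

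Now let $Q^*\in\mathcal F_k$, and let $D$ have error at most $\epsilon_k$. Taking $u_t=Q^*(z_t)+\xi_t$ shows that (7) differs from $K_e+w_e\cdot Q^*$ by at most $N(w_e)+\gamma L(w_e)\epsilon_k$.

Let $i^*$ be a piece of $\mathcal F_k$ containing $Q^*$. By the choice of $K_e$, each updated entry $(x,x',i^*,j)$ is at least $\psi(Q^*)-\epsilon_k$, and each updated entry $(x,x',i,i^*)$ is at most $\psi(Q^*)+\epsilon_k$. The value (5) therefore lies between these two numbers.

Thus the contraction induced on tables $D$ maps the closed ball of radius $\epsilon_k$ around $D_{Q^*}$ into itself. Its fixed point $\hat D_n$ lies in that ball. ∎

Call $v\in\mathbb R^n$ a *witness* for $(f,g)$ if $\sum_tv_t=0$ and

$$v\cdot h\ge\|v\|^2+\gamma\rho L(v),\qquad\text{where }h=f-g,\ \rho=\rho(f,g).$$

**Lemma 2.** *(i) A witness with $N(v)\le\lambda(1+\|v\|)$ and $\|v\|\ge1+4\lambda$ separates $f$ from $g$.*

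*(ii) If $\mu$ attains the minimum in (3) and $r=\gamma\rho/2$, then*

$$v=(h-\mu-r)_+-(\mu-r-h)_+\tag{10}$$

*is a witness, and $\|v\|=d(f,g)$.*

*Proof.* (i) Since $\rho\le2$, Cauchy–Schwarz gives $n^{-1/2}\rho L(v)\le\|v\|$. Also $2N(v)\le4\lambda\|v\|$. The sum of these two terms is at most $\|v\|^2$, which gives (8).

(ii) Differentiating (3) in $\mu$ gives $\sum_tv_t=0$. Hence

$$v\cdot h=v\cdot(h-\mu)=\sum_t|v_t|(|v_t|+r)=\|v\|^2+\gamma\rho L(v).$$

The equality $\|v\|=d(f,g)$ is immediate from (3). ∎

### 3.2 Planned Experiments

*Proof of Theorem 2.* Take $N(w)=\lambda\|w\|$ with $\lambda=\frac32\sqrt{2\log(2M^2Z^4/\delta)}$. If $f\in\mathcal F_k$, $g\in\mathcal F_l$ and $\rho(f,g)>\epsilon_k+\epsilon_l$, the hypothesis gives $d(f,g)\ge1+4\lambda$. By Lemma 2, Lemma 1 applies.

The vectors $w_e$ are deterministic, so each event $|w_e\cdot\xi|>\lambda\|w_e\|$ has probability at most $\delta/(M^2Z^4)$. A union bound completes the proof. ∎

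### 3.3 Arbitrary Action Policies

Under an adaptive policy, $w_e$ depends on the noise through the visited pairs. We therefore need an allowance that holds for all vectors at once.

**Lemma 3.** *Let $\mathcal V_1,\dots,\mathcal V_J$ be fixed families of functions $\mathcal Z\to[-4,4]$. Suppose that $\mathcal V_j$ contains a $1/n$-net, in the maximum norm, of size at most $e^{H_j}$. Put $\lambda_j=C\sqrt{H_j+\log(2nJ/\delta)}$. Then there is a seminorm $N$, determined by $z_1,\dots,z_n$, such that:*

*(i) $N(v)\le\lambda_j(1+\|v\|)$ for all $v\in\mathcal V_j$;*

*(ii) under any policy, with probability at least $1-\delta/(2n^2)$, we have $|w\cdot\xi|\le N(w)$ for all $w\in\mathbb R^n$.*

*Proof.* Let $\mathcal P$ be the set of $\zeta\in\mathbb R^n$ such that $\|\zeta\|_\infty\le\frac13\min_j\lambda_j$ and $|v\cdot\zeta|\le\frac13\lambda_j(1+\|v\|)$ for every net point $v$ of every $\mathcal V_j$. This is a bounded symmetric polytope. Put $N(w)=\max_{\zeta\in\mathcal P}w\cdot\zeta$.

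Replacing $v\in\mathcal V_j$ by its net point changes $v\cdot\zeta$ by at most $\lambda_j/3$ and $\|v\|$ by at most $1$. This proves (i).

For (ii), we use the self-normalised inequality [1, Theorem 1]. If $v_t$ is predictable and $\xi_t$ is conditionally $\frac32$-sub-Gaussian, then with probability at least $1-\delta'$,

$$(v\cdot\xi)^2\le\tfrac92(1+\|v\|^2)\log\big(\sqrt{1+\|v\|^2}/\delta'\big).$$

Apply it to each net point, for which $\|v\|^2\le16n$, and apply the sub-Gaussian tail bound to each $\xi_t$. A union bound gives $\xi\in\mathcal P$ with the stated probability. ∎

*Proof of Theorem 3.* We construct one family for each pair $k,l$ and one for each difference assumption, and let $N$ be given by Lemma 3. For $f\in\mathcal F_k$ and $g\in\mathcal F_l$ with $\rho=\rho(f,g)>\epsilon_k+\epsilon_l$, we find a witness in some $\mathcal V_j$ with norm at least $1+4\lambda_j$. Lemmas 1 and 2 then prove the theorem, because $\sum_n\delta/(2n^2)\le\delta$.

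**Case (a).** Use the family of functions

$$(u-r)_+-(-u-r)_+,\qquad u\in\mathcal F_k-\mathcal F_l,\quad\|u\|_\infty\le2,\quad0\le r\le1.$$

It has a $1/n$-net of size at most $(Cn)^{p_k+p_l+2}$. By condition (a), the witness (10) has the required norm. It is nonzero and sums to zero, so it takes both signs, and $\mu$ lies between the extreme values of $h$. Thus $\|h-\mu\|_\infty\le2$, and the witness belongs to the family.

**Case (b).** Now $f$ and $g$ lie in a set $\mathcal F=\mathcal F_m$ of the form (2), whose dimension may be $Z-1$. We show that witnesses described by two pairs and two real numbers suffice.

Replace $b(z,z')$ by $\sup_{u\in\mathcal F}[u(z)-u(z')]$. This leaves $\mathcal F$ unchanged, and gives $b(z,z)=0$, $|b|\le1$ and the triangle inequality. By (2), $\mathcal F$ is closed under pointwise maxima and minima. For $q=(x,a)$ define

$$\overline b_q=b(\cdot,q),\qquad\underline b_q=\max_{a'}\big[-b((x,a'),\cdot)\big],\qquad\ell_q=\overline b_q-\underline b_q.$$

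The first two functions belong to $\mathcal F$. We have $\overline b_q(q)=0$ and $\underline b_q(x,a')\ge0$ for all $a'$. Every $u\in\mathcal F$ satisfies

$$V_u(x)+\underline b_q\le u\le u(q)+\overline b_q.\tag{11}$$

The family for $\mathcal F$ consists of the functions

$$(\kappa-\ell_q)_+-(\kappa'-\ell_{q'})_+,\qquad q,q'\in\mathcal Z,\quad\kappa,\kappa'\in[0,2].\tag{12}$$

It has a $1/n$-net of size at most $(CnZ)^2$.

*Choice of the witness.* Let $V_f-V_g$ attain its maximum $\beta_+$ at $x_+$ and its minimum $\beta_-$ at $x_-$. Let $q_+$ be a pair minimising $g$ at $x_+$, and $q_-$ a pair minimising $f$ at $x_-$. Define four members of $\mathcal F$:

$$\underline f=V_f(x_+)+\underline b_{q_+},\qquad\overline f=V_f(x_-)+\overline b_{q_-},$$

$$\underline g=V_g(x_-)+\underline b_{q_-},\qquad\overline g=V_g(x_+)+\overline b_{q_+}.$$

By (11), $\underline f\le f\le\overline f$ and $\underline g\le g\le\overline g$. Hence $\underline h\le h\le\overline h$, where

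$$\underline h=\underline f-\overline g=\beta_+-\ell_{q_+},\qquad\overline h=\overline f-\underline g=\beta_-+\ell_{q_-}.$$

With $r=\gamma\rho/2$, put

$$v=(\underline h-\mu-r)_+-(\mu-r-\overline h)_+.$$

The sum $\sum_tv(z_t)$ is continuous in $\mu$ and runs from $+\infty$ to $-\infty$. Choose $\mu$ to make it zero. At each point at most one of the two terms of $v$ is nonzero, and $v(h-\mu)\ge|v|(|v|+r)$. Summing over $t$ shows that $v$ is a witness.

*Its norm.* Define

$$g'=\min\{\overline g,\max\{\underline g,f-\mu\}\},\qquad f'=\min\{\overline f,\max\{\underline f,g'+\mu\}\}.$$

Both belong to $\mathcal F$. Since $\underline f\le f'\le\overline f$, we have $V_{f'}(x_+)\ge V_f(x_+)$ and $V_{f'}(x_-)\le V_f(x_-)$. Likewise $V_{g'}(x_+)\le V_g(x_+)$ and $V_{g'}(x_-)\ge V_g(x_-)$. Therefore $\rho(f',g')\ge\rho$.

At each $z$, compare the intervals $[\underline f-\mu,\overline f-\mu]$ and $[\underline g,\overline g]$:

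- If they meet, then $g'$ lies in both, and $f'-g'=\mu$.
- If the first lies above the second, then $f'-g'=\underline h$.
- If the first lies below the second, then $f'-g'=\overline h$.

In each case $(|f'-g'-\mu|-r)_+=|v|$. Together with $\rho(f',g')\ge\rho$, this gives $d(f',g')\le\|v\|$. But $\rho(f',g')>\omega_{mm}(C\sqrt\Lambda)$ by condition (b). Hence $\|v\|>C\sqrt\Lambda$, as required.

*Membership of the family.* The function $v$ has the form (12), with $\kappa=\beta_+-\mu-r$ and $\kappa'=\mu-r-\beta_-$. Applying (11) to $g$ at $q_+$ and to $f$ at $q_-$ gives $\ell_{q_\pm}\ge0$. Since $v$ takes both signs, $\kappa$ and $\kappa'$ are positive. Their sum is $(1-\gamma)\rho\le2$, so both lie in $[0,2]$. ∎

### 3.4 The Limit

*Proof of Theorem 1.* Suppose that $f\in\mathcal F_k$ and $g\in\mathcal F_l$ satisfy $d(f,g)\le1$ and $\rho(f,g)>\epsilon_k+\epsilon_l$. Let $x_\pm$ and $\beta_\pm$ be as above, and let $\mu$ attain (3).

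Adding a constant $a$ to $f$ moves $\mu$ by $a$, and moves the interval $I=[\gamma\beta_-,\gamma\beta_+]$ by $\gamma a$. Since $\gamma<1$, we may assume that $I$ is centred at $\mu$. Then $d(f,g)^2=\sum_t\operatorname{dist}(h(z_t),I)^2$.

Choose transitions $P$ supported on $\{x_+,x_-\}$ such that $\gamma P(V_f-V_g)(z)$ is the point of $I$ nearest to $h(z)$. Consider two processes with these transitions. Their costs are Gaussian with variance one, independent of the successor, with means $f-\gamma PV_f$ and $g-\gamma PV_g$. Their action values are $f$ and $g$.

The two vectors of mean observed costs are at distance $d(f,g)\le1$. So the laws of the data are at total variation distance at most $1/\sqrt{2\pi}<1/2$. The events $\|D-D_f\|_\infty\le\epsilon_k$ and $\|D-D_g\|_\infty\le\epsilon_l$ are disjoint, and cannot both have probability at least $3/4$ under their respective laws. ∎

## 4 Embedding Prior Knowledge Safely

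### 4.1 Assumptions That May Be False

A cautious designer would give a strong assumption, then weaker versions of it, and finally the trivial one. As a benchmark, consider learners that are told $Q^*\in\mathcal F_k$ and for which $z_1,\dots,z_n$ is a planned list. Let $\epsilon_k^{\rm opt}$ be the infimum of the accuracies they can guarantee with probability $3/4$.

**Corollary 1.** *Let $\mathcal F_1\subset\dots\subset\mathcal F_M$. There are weights such that, for any process and policy, the following holds with probability at least $1-\delta$. For all $n$ and all $k$ with $Q^*\in\mathcal F_k$, the error of $\hat D_n$ is at most*

$$C\sqrt\Lambda\ \epsilon_k^{\rm opt}$$

*if $\mathcal F_k$ is a difference assumption, and at most $C\sqrt{(p_k+1)\Lambda}\ \epsilon_k^{\rm opt}$ otherwise.*

*Proof.* Let $\tau_k=C\sqrt\Lambda$ for difference assumptions and $\tau_k=C\sqrt{(2p_k+1)\Lambda}$ for the others. Put $\epsilon_k=\omega_{kk}(\tau_k)$. For $k\le l$ we have $\omega_{kl}\le\omega_{ll}$ and $p_k\le p_l$, so Theorem 3 applies.

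Theorem 1 gives $\omega_{kk}(1)\le2\epsilon_k^{\rm opt}$. It remains to show that $\omega_{kk}(\tau)\le\lceil\tau\rceil\omega_{kk}(1)$. Given $f,g\in\mathcal F_k$ with $d(f,g)\le\tau$, cut the segment between them into $\lceil\tau\rceil$ equal parts. By the triangle inequality, the ends $f',g'$ of some part satisfy $\rho(f',g')\ge\rho(f,g)/\lceil\tau\rceil$. Then (3) gives $d(f',g')\le d(f,g)/\lceil\tau\rceil\le1$. ∎

For a planned list, the same proof with Theorem 2 removes the factor $p_k+1$ for all convex assumptions.

The following observation helps to evaluate $\omega$. Whatever $\mu$ is, two experiments $s\ne t$ contribute to the sum in (3) at least

$$\tfrac12\big(|h(z_s)-h(z_t)|-\gamma\rho\big)_+^2.\tag{13}$$

If every pair has been tried at least $n_{\min}$ times, then (13) and $\operatorname{sp}h\ge\rho$ give $\omega_{kk}(\tau)\le\sqrt2\,\tau/((1-\gamma)\sqrt{n_{\min}})$. So when the list ends with the trivial assumption and $\operatorname{sp}Q^*\le1$, the error is at most

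$$\frac C{1-\gamma}\sqrt{\frac\Lambda{n_{\min}}},$$

however wrong the other assumptions are. The failure probabilities in Lemma 3 are summable, so the error tends to zero with probability one whenever $n_{\min}/\log n\to\infty$.

### 4.2 Assumptions That Fail Locally

In the navigation task of [14], the action values are smooth in open space and rough near obstacles. The range of spreading can be adapted to each pair without knowing where the obstacles are.

Give each pair $z$ a chain $\mathcal B(z)$ of nested neighbourhoods containing $z$. Let $n(B)$ count the visits to $B$. With $\Lambda=\log(2nZ/\delta)$, put

$$\eta_n(f)=\max_z\ \min_{B\in\mathcal B(z)}\ \max\Big\{\operatorname{sp}(f|_B),\ \sqrt{\Lambda/n(B)}\Big\}.$$

This balances bias against noise, using the best neighbourhood of each pair.

**Corollary 2.** *There are lists and weights, determined by $z_1,\dots,z_n$, with the following property. For any policy and any process with $\operatorname{sp}Q^*\le1$, with probability at least $1-\delta$, the error of $\hat D_n$ is at most $C\eta_n(Q^*)/(1-\gamma)$ for all $n$.*

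*Proof.* Let $\mathcal F^\eta=\{f:\operatorname{sp}f\le1,\ \eta_n(f)\le\eta\}$. If this set is nonempty, each chain has a smallest member $B_z$ with $n(B_z)\ge\Lambda/\eta^2$. The condition $\eta_n(f)\le\eta$ then says that $\operatorname{sp}(f|_{B_z})\le\eta$ for all $z$. So $\mathcal F^\eta$ is a cost assumption.

List the finitely many nonempty $\mathcal F^\eta$ with $\eta=1,\frac12,\frac14,\dots$, with accuracies $C\eta/(1-\gamma)$. Add the trivial assumption with accuracy $2$, for which no separation is required. Apply Lemma 3 to the indicators of the at most $Z^2$ neighbourhoods. This family is fixed in advance and Lemma 1 is deterministic, so the list may depend on the visits.

The list is nested. It therefore suffices to separate $f,g\in\mathcal F^\eta$ with $(1-\gamma)\rho>C\eta$. Let $z_+$ and $z_-$ maximise and minimise $h$. Let $w$ be the uniform distribution on the visits to $B_{z_+}$ minus that on the visits to $B_{z_-}$. Then

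$$L(w)\le1,\qquad w\cdot h\ge\rho-4\eta,\qquad N(w)=O(\eta).$$

Also $n^{-1/2}\rho=O(\eta)$, since $\eta\ge\sqrt{\Lambda/n}$. Hence (8) holds for large $C$.

Finally, if $\eta_n(Q^*)\le1$, then $Q^*$ lies in a listed set with $\eta<2\eta_n(Q^*)$. Otherwise the accuracy $2$ suffices. ∎

### 4.3 From Costs to Actions

To estimate differences of action values, add for each pair $z$ an unreachable state with one action that behaves as $z$. Require in every assumption that its value equal $f(z)$. This preserves dimensions and the form (2). All the results apply to the enlarged problem, in which $\rho(f,g)=\operatorname{sp}(f-g)$.

At state $x$, choose the action $a$ that minimises $\max_{a'}\hat D_n((x,a),(x,a'))$. If the error is at most $\epsilon$, this maximum is at most $\epsilon$ for an optimal action. The chosen action is thus within $2\epsilon$ of optimal in $Q^*$, and the resulting policy loses at most $2\epsilon/(1-\gamma)$.

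## 5 Two Counterexamples

### 5.1 The Price of Autonomy

Known bounds on differences can be exploited under any policy. The knowledge that many differences are equal, with their common value unknown, cannot always be.

**Theorem 4.** *For every $p\ge1$ and $\gamma$, there are a two-state problem with $Z=2p+2$, a cost assumption $\mathcal F_1$ of dimension $p+1$, and a deterministic policy that follows one trajectory for $2p$ steps, with the following property. For every learner, even one that knows the policy, there is a process with $Q^*\in\mathcal F_1$ on which, with probability at least $\frac12-e^{-p/32}$,*

$$\text{the error is at least }\tfrac1{64},\qquad\text{while }\ \omega_{11}(\tau)\le\tau\sqrt{8/p}\ \text{ for all }\tau\ge0.$$

*Proof.* State $x_0$ has actions $o,a_1,\dots,a_p,b_1,\dots,b_p$, and state $x_1$ has one action. The assumption is that, up to a constant,

$$f(x_0,o)=0,\quad f(x_0,a_i)=\tfrac12+u_i,\quad f(x_0,b_i)=\tfrac12+u_i-\theta,\quad f(x_1)=\tfrac\theta2,$$

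where $|u_i|\le\frac14$ and $0\le\theta\le\frac1{16}$.

To realise such an $f$, let all actions lead to $x_0$. Action $o$ costs $0$, and the action at $x_1$ costs $\theta/2$. Every other action costs $\frac12\pm1$, with mean given by $f$. Then $Q^*=f$.

The policy starts at $x_0$ and tries each $a_i$ in turn. After a high cost it tries $b_i$, and after a low cost it takes $o$.

If $u=0$ and $\theta=0$, all observed signs are independent and fair. Suppose instead that $\theta=\frac1{16}$ and that the $u_i=\pm\frac14$ are drawn independently and uniformly. The sign at $a_i$ is again fair. Given that it is positive, the sign at $b_i$ has mean $\mathbb E[u_i(1+u_i)]-\theta=0$.

The data thus have the same law in both cases, although $D_{Q^*}(x_1,x_0)$ is $0$ in one and $\frac1{32}$ in the other. On one of these processes, the error is at least $\frac1{64}$ with probability at least $\frac12$.

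On each of them, the $b_i$ are tried independently, each with probability at least $\frac38$. By Hoeffding's inequality, at least $p/4$ are tried, except with probability $e^{-p/32}$. Any $f,g\in\mathcal F_1$ satisfy $|h(x_0,a_i)-h(x_0,b_i)|=2\rho$. So (13) gives $d(f,g)^2\ge p\rho^2/8$. ∎

The dimension in Theorem 3(a) is therefore necessary in general, up to logarithms.

### 5.2 One Table Is Not Enough

Fitted value iteration keeps one value per state and regresses on the targets. With a regression rule that does not use the transitions, it cannot replace the table of differences.

**Theorem 5.** *Let $\frac34\le\gamma<1$. There are a problem with nine states and one action, a cost assumption $\mathcal F_1$ of dimension two, and a set $S$ of six states such that:*

*(i) if each state of $S$ is tried $m$ times, then $\omega_{11}(\tau)\le4\tau/((1-\gamma)\sqrt m)$;*

*(ii) for every map $R:\mathbb R^S\to\mathbb R^{\mathcal X}$, there is a process with $Q^*\in\mathcal F_1$, mean costs $\bar c$ and transitions $P$, for which the noiseless iteration $V\mapsto R((\bar c+\gamma PV)|_S)$ has a fixed point with $\operatorname{sp}(V-Q^*)\ge\frac38$.*

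*Proof.* The states are $1,2,3$ and the six ordered pairs $(a,b)$ of distinct indices, which form $S$. Up to constants, $\mathcal F_1$ consists of the functions

$$f_\theta(a)=\frac{3\theta_a}{4\gamma},\qquad f_\theta(a,b)=\frac{\theta_a-\theta_b}2,\qquad\text{where }\sum_a\theta_a=0,\quad\operatorname{sp}\theta\le\tfrac12.$$

(i) Let $\theta$ be any vector with sum zero, and put $s=\operatorname{sp}\theta$. The extreme values of $f_\theta$ on $S$ are $\pm s/2$. We have $|\theta_a|\le2s/3$, and either $\max\theta\le s/2$ or $\min\theta\ge-s/2$. Hence

$$\operatorname{sp}f_\theta\le\frac s2+\frac s{2\gamma}\le\frac{7s}6.$$

In particular, members of $\mathcal F_1$ have span at most one. For a difference $h=f_\theta$ of two members, we get $s-\gamma\rho\ge(1-\gamma)s/2\ge\frac37(1-\gamma)\rho$. Now apply (13).

(ii) Put $Y(a,b)=-\frac1{16}$ if $b\equiv a+1\pmod3$, and $Y(a,b)=\frac1{16}$ otherwise. Let $V=R(Y)$. For each cyclic shift $\theta$ of $(\frac14,0,-\frac14)$, the function $Y-f_\theta$ takes the values $\pm\frac3{16}$ on $S$.

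Consider the value of $V-f_\theta$ at the index where $\theta$ is smallest, minus its value at the index where $\theta$ is largest. On averaging over the three shifts, the terms in $V$ cancel and leave $3/(8\gamma)$. So some shift $f=f_\theta$ satisfies

$$\gamma\operatorname{sp}(V-f)\ge\tfrac38=\operatorname{sp}(Y-f|_S).$$

As in Section 3.4, add a constant to $f$ so that the values of $Y-f|_S$ lie between the extreme values of $\gamma(V-f)$. Choose $P$ with $\gamma P(V-f)=Y-f$ on $S$, and put $\bar c=f-\gamma Pf$. Then $Q^*=f$ and $(\bar c+\gamma PV)|_S=Y$. Thus $V$ is a fixed point. ∎

## 6 Related Literature

Stable generalisation through contractions goes back to Gordon [6] and to Tsitsiklis and Van Roy [19], who also allow weights of total mass below $1/\gamma$. Convergence of Q-learning with spreading and interpolation is studied in [14, 17], and rates under Lipschitz conditions in [15, 23]. Learning differences of costs was proposed by Bertsekas [3], and a Bellman contraction on pairs of states, for a fixed policy, appears in [7]. These works analyse particular schemes, and do not determine what a general assumption makes possible.

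Learning from fixed data when only the value function is constrained has received much attention. Xie and Jiang [21] compare candidates in pairs, under a condition that bounds the transition densities. Lower bounds for linear classes are given in [2, 22], and the cancellation by transitions in Theorem 1 is the mechanism explained by Zanette [22]. Jia et al. [8] bound the complexity of policy evaluation from above and below through an aggregated coverage coefficient. Theorems 1 and 2 differ in that they match separately for each list of assumptions and each list of experiments. The guarantees in [9, 12] for selecting among representations involve model errors or Bellman completeness errors, neither of which appears here.

The statistical tools come from the estimation of linear functionals. Donoho [5] relates affine estimators to a modulus of continuity, and Cai and Low [4] describe adaptation through a modulus between classes. The combination (5) of pairwise affine estimators follows Juditsky and Nemirovski [10]. The additional step in Lemma 1 is that the same duality bounds the mass of the weights, so that the estimator can be iterated on its own output.

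Corollary 2 is in the spirit of Lepski's local bandwidth selection [13]. Theorem 4 is a counterpart of Lattimore's lower bound for regression with adaptive covariates [11]. We know of no earlier analogue of Theorem 3(b).

## 7 Summary

For convex assumptions on relative action values, under the normalisation of Section 2.1, the worst-case accuracies attainable from planned experiments are described by the inequalities $\epsilon_k+\epsilon_l\ge\omega_{kl}$, up to a logarithmic factor in the sample size. A contracting spreading algorithm on differences of costs attains them.

For nested difference assumptions, the algorithm is efficient, safe and independent of the action policy at once, at a logarithmic price. For general convex assumptions, independence of the policy costs at most a further factor of the dimension in the sample size, and in some cases no learner can avoid that factor.
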